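# The Limits of One-Step Denoisers in PCA-Initialized Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the PCA-initialized Approximate Message Passing (AMP) algorithm of Mondelli and Venkataramanan for rank-1 estimation in rotationally invariant noise. Each iteration applies a denoiser to the latest iterate, and it was left open whether a good choice of these denoisers gives optimal performance. In this work, we prove lower bounds on the error that hold for all sequences of denoisers. For every symmetric noise spectrum with a bounded positive density on an interval, except the semicircle, the algorithm stays a fixed distance from the error of orthogonal AMP, however long it runs. The gap can be as large as possible. We construct models in which orthogonal AMP recovers the signal almost perfectly, while every sequence of denoisers remains almost uncorrelated with it, even when the signal is stronger by an arbitrary constant factor. Marchenko-Pastur noise is an exception: under a condition on the prior, we give explicit denoisers that match orthogonal AMP. The proofs rest on the observation that one fixed operator recovers the whole past of the algorithm from its current state.

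## 1 Introduction

This paper concerns the recovery of a vector $\mathbf u^*\in\mathbb R^n$ from the symmetric data matrix
$$\mathbf X=\frac{\alpha}{n}\mathbf u^*{\mathbf u^*}^{\mathsf T}+\mathbf W, \tag{1.1}$$
where $\alpha>0$ is the signal strength and the noise $\mathbf W$ has Haar-distributed eigenvectors. Principal component analysis (PCA) estimates $\mathbf u^*$ by the top eigenvector $\mathbf u_{\rm PCA}$ of $\mathbf X$, and makes no use of the prior on the signal. To exploit the prior, Mondelli and Venkataramanan [MV21a], building on [OÇW16, Fan22], analyzed the approximate message passing (AMP) iteration
$$\mathbf u^1=\sqrt n\,\mathbf u_{\rm PCA},\qquad \mathbf f^t=\mathbf X\mathbf u^t-\sum_{s=1}^t\mathsf b_{t,s}\mathbf u^s,\qquad \mathbf u^{t+1}=\mathsf u_{t+1}(\mathbf f^t). \tag{1.2}$$
The memory coefficients $\mathsf b_{t,s}$ make $\mathbf f^t$ behave like a multiple of the signal plus Gaussian noise. The scalar functions $\mathsf u_t$ are free. They are called *one-step denoisers*, since each sees only the latest iterate.

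For Gaussian noise, the best one-step denoiser is the posterior mean [MV21b], and it yields an optimal first-order method [CMW20]. For other spectra, the simulations in [MV21a] show that the posterior mean can do worse than PCA. That paper leaves open how the $\mathsf u_t$ should be chosen, and whether Bayes-optimal performance can be reached.

**Main contribution.** We bound the performance of (1.2) over all sequences of one-step denoisers, which may vary arbitrarily in time and need not converge. Our benchmark is orthogonal AMP (OAMP) [DLM24], started from the same PCA estimate. An algorithm that falls short of OAMP is, in particular, not Bayes-optimal.

- *A strict gap (Theorem 1).* Under a non-degeneracy condition, which is automatic for symmetric spectra, one-step denoisers can approach OAMP only if the noise is of Wigner or Wishart type.
- *An infinite gap (Theorem 2).* Let the noise be a difference of two half-rank Wishart matrices, which satisfies the hypotheses of [MV21a]. For a Rademacher signal and $\alpha\ge4$, OAMP drives the error to zero. No sequence of one-step denoisers does so, for any $\alpha$.
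- *An all-or-nothing gap (Theorem 3).* For every $K$ and $\varepsilon$, there is a model in which OAMP has error at most $\varepsilon$, while one-step denoisers have error at least $1-\varepsilon$ at all times, even if $\alpha$ is multiplied by $K$. A gap of this kind, with some $K>1$, occurs for the uniform noise simulated in [MV21a].
- *The Wishart exception (Theorem 4).* For Marchenko-Pastur noise, under a condition on the prior, the posterior mean plus an explicit linear term matches OAMP.

**Related work.** The closest work is by Barbier, Camilli, Mondelli and Sáenz [BCMS23]. For quartic and sextic ensembles, they show by replica calculations and by evaluating state evolution fixed points that AMP with posterior mean denoisers is sub-optimal. They also find numerically that alternating identity denoisers with denoisers of *all* past iterates closes the gap. Thus the failure of one schedule does not settle what other schedules can do. Denoisers with memory were analyzed in [ZWF24]. Dudeja, Liu and Ma [DLM24] introduced the OAMP algorithm that we use, and proved it optimal among iterative methods with noise-independent side information; see [BCMX24] for the replica prediction. To our knowledge, no earlier result separates the whole class (1.2) from an achievable error.

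Several of our tools are borrowed. The reduction of AMP to OAMP is due to Liu and Ma [LM24], and the polynomials that appear in it are the free Appell polynomials [Ans04]. Treating the PCA estimate as one OAMP step, through a resolvent, is an idea of Chen, Liu and Ma [CLM25]. The isometry in Lemma A.1 comes from rank-one perturbation theory [LT09]. The priors in Theorem 3 exploit the sharp thresholds of very sparse signals, as in [BMR20]. Propositions 2.1 and 2.2 are adaptations of this earlier work, and the new results are Theorems 1–4.

## 2 Preliminaries

**Notation and definitions.** We write $\langle\mathbf x\rangle$ for the mean of the entries of $\mathbf x$, and $\mathbf x\simeq\mathbf y$ if $\|\mathbf x-\mathbf y\|^2/n\to0$ in probability. Convergence of vectors to random variables means that the joint empirical distribution of their entries converges in $W_2$, in probability. For random variables, $\|\cdot\|$ is the $L^2$ norm.

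**Rank-1 estimation.** We take $\mathbf W=\mathbf O^{\mathsf T}{\rm diag}(\boldsymbol\lambda)\mathbf O$, with $\mathbf O$ Haar distributed and $\boldsymbol\lambda,\mathbf u^*$ deterministic. We assume that $\|\mathbf u^*\|^2=n$ and $\mathbf u^*\to U_*$, where the prior $U_*$ is bounded and non-constant. We also assume that $\boldsymbol\lambda\to\Lambda$, where $\Lambda$ has a density that is positive almost everywhere on its support $I=[\lambda_-,\lambda_+]$, and that the extreme eigenvalues of $\mathbf W$ converge to $\lambda_\pm$.

The variable $\Lambda$ is independent of all others, and $\mathbb E_\Lambda$ averages over it alone. Inside expectations and norms, functions on $I$ are evaluated at $\Lambda$. Let $G(z)=\mathbb E\{(z-\Lambda)^{-1}\}$, let $R(w)=G^{-1}(w)-1/w$, and let $\kappa_k$ be the free cumulants of $\Lambda$. On $I$, $G$ denotes the boundary value from the upper half-plane, and we set
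$$H={\rm Re}\,G,\qquad \phi=|1-\alpha G|^2 .$$

**PCA.** Throughout, $\alpha>\alpha_{\rm s}=1/G(\lambda_+^+)$. By [BGN11, Theorems 2.1 and 2.2], the top eigenvalue of $\mathbf X$ converges to $\lambda_\alpha=G^{-1}(1/\alpha)>\lambda_+$. With the sign of $\mathbf u_{\rm PCA}$ chosen so that its correlation with $\mathbf u^*$ is non-negative, ${\mathbf u^*}^{\mathsf T}\mathbf u^1/n$ converges to
$$m_1=\big(-\alpha^2G'(\lambda_\alpha)\big)^{-1/2}.$$

**AMP with PCA initialization.** The memory coefficients in (1.2) are
$$\mathsf b_{t,s}=\kappa_{t-s+1}\prod_{i=s+1}^t\langle\mathsf u_i'(\mathbf f^{i-1})\rangle\quad(s\ge2),\qquad \mathsf b_{t,1}=\tilde\kappa_t\prod_{i=2}^t\langle\mathsf u_i'(\mathbf f^{i-1})\rangle,$$
where $\tilde\kappa_1=R(1/\alpha)$ and $\tilde\kappa_{t+1}=\alpha(\tilde\kappa_t-\kappa_t)$. The number $\tilde\kappa_t$ equals the series $\sum_{i\ge0}\kappa_{i+t}\alpha^{-i}$ of [MV21a] whenever that series converges. As in [MV21a], the denoisers are Lipschitz and continuously differentiable. They may depend on $\alpha$, the prior and the noise law.

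**Proposition 2.1.** *For every $t$, $(\mathbf u^*,\mathbf f^1,\dots,\mathbf f^t)\to(U_*,F_1,\dots,F_t)$, where $F_t=\mu_tU_*+Z_t$ and the $Z_t$ are centered, jointly Gaussian and independent of $U_*$. With $U_1=F_1/\alpha$ and $U_t=\mathsf u_t(F_{t-1})$, we have $\mu_t=\alpha m_t$, where $m_t=\mathbb E\{U_tU_*\}$.*

We write $\sigma_t={\rm Var}(Z_t)$ and $\rho_t=\mu_t^2/\sigma_t$ for the signal-to-noise ratio (SNR). In particular, $\rho_1=m_1^2/(1-m_1^2)$. If $\sigma_t=0$, then $\mu_t=0$, and we set $\rho_t=0$.

Let ${\rm mmse}(\rho)$ be the minimum mean-squared error in estimating $U_*$ from $\sqrt\rho\,U_*+Z$, with $Z\sim\mathcal N(0,1)$. The best entrywise estimate based on $\mathbf f^t$ has limiting error ${\rm mmse}(\rho_t)$. Our object of study is
$$\rho_{\rm one}=\sup_{\mathsf u_2,\mathsf u_3,\dots}\ \sup_{t\ge1}\ \rho_t .$$

**Orthogonal AMP.** Define
$$h(\rho)=\frac1{{\rm mmse}(\rho)}-1-\rho,\qquad \Psi(h)=\frac1{\mathbb E\{(\phi+h)^{-1}\}}-1-h .$$
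Up to a change of variables, $\rho\mapsto\Psi(h(\rho))$ is the state evolution of the optimal OAMP algorithm [DLM24, Eq. (17f)]. Started at $\rho_1$, its iterates increase to a limit $\rho_*\in(0,\infty]$. This limit is finite if $\Lambda$ has a bounded density.

**Proposition 2.2.** *We have $\rho_{\rm one}\le\rho_*$. Conversely, for every $\rho<\rho_*$, there is an algorithm that starts from $\mathbf u_{\rm PCA}$, alternates finitely many entrywise denoisers with multiplications by polynomials in $\mathbf X$, and has limiting error at most ${\rm mmse}(\rho)$.*

Both propositions are proved in Appendix B.

## 3 The Limits of One-Step Denoisers

### 3.1 Lower Bounds

We say that $\Lambda$ is of *Wigner or Wishart type* if $\kappa_k=\kappa_2\theta^{k-2}$ for some real $\theta$ and all $k\ge2$. These are the affine images of the semicircle and Marchenko-Pastur laws. We sketch the proofs in Section 4 and give them in full in Appendices C–F.

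**Theorem 1.** *Assume that $\Lambda$ has a bounded density and is not of Wigner or Wishart type. If*
$$\mathbb E\left\{\frac{H}{\phi+h(\rho_*)}\right\}\ne0, \tag{3.1}$$
*then $\rho_{\rm one}<\rho_*$. If the law of $\Lambda$ is symmetric about its mean, then (3.1) holds for every prior and every $\alpha>\alpha_{\rm s}$.*

**Assumptions of the theorem.** Theorem 1 covers uniform noise at every signal strength. It also covers laws with non-negative free cumulants, such as the difference of two i.i.d. well-conditioned Wishart matrices, whose density has the required form by [BES20]. Without symmetry, (3.1) is generic. For all but at most one $\alpha$, it can fail only when $h(\rho_*)$ lies in a discrete set (Appendix C).

The next result shows that the gap can be infinite under the hypotheses of [MV21a]. Its noise law is the limiting spectrum of $(\mathbf A_1\mathbf A_1^{\mathsf T}-\mathbf A_2\mathbf A_2^{\mathsf T})/n$, where $\mathbf A_1,\mathbf A_2$ are independent $n\times\lfloor n/2\rfloor$ standard Gaussian matrices.

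**Theorem 2.** *Let $\kappa_k=1$ for even $k$ and $\kappa_k=0$ for odd $k$, so that $\alpha_{\rm s}=\sqrt3$.*

1. *For every prior, every $\alpha>\sqrt3$ and every sequence of one-step denoisers,*
$$\prod_{s=2}^t\frac{\rho_s}{\alpha^2}\le1+\frac1{\alpha^2}\quad\text{for all }t\ge 2,\qquad\text{and}\qquad\liminf_{t\to\infty}\rho_t\le\alpha^2 .$$
2. *For the Rademacher prior and $\alpha\ge4$, we have $\rho_*=\infty$.*

The value $\alpha^2$ is also the ceiling on the SNR for Gaussian noise of the same variance. Part 1 allows excursions above it, but they cannot be sustained. Our third result holds at all times and shows that the gap in the error can be maximal.

**Theorem 3.** *For every $K>1$, there is a noise law with a bounded density and $\alpha_{\rm s}=0$ that has the following property. For every $\varepsilon>0$, there exist a symmetric prior with finitely many atoms and $\alpha_0>0$ such that*
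$${\rm mmse}(\rho_*)\le\varepsilon\quad\text{and}\quad{\rm mmse}(\rho_{\rm one})\ge1-\varepsilon\qquad\text{for all }\alpha\in[\alpha_0,K\alpha_0]. \tag{3.2}$$
*The uniform law on $[-1/2,1/2]$ has this property for some $K>1$.*

**Scope of the bounds.** The bounds concern estimates formed from one iterate, which are those of [MV21a]. They do not cover a final step that combines many iterates. Theorem 3 uses small $\alpha$ and lies outside the cumulant hypothesis of [MV21a], which is why we define $\tilde\kappa_t$ in closed form. We do not know whether (3.2) can occur with non-negative free cumulants, and we do not treat the rectangular model.

### 3.2 Marchenko-Pastur Noise

The Wishart exception in Theorem 1 cannot be removed.

**Theorem 4.** *Let $\kappa_k=c>1$ for all $k$, let $\alpha>\alpha_{\rm s}=1+\sqrt c$, and assume that $h(\rho_*)\le\alpha-1$. With the denoisers*
$$\mathsf u_{t+1}(f)=(\alpha+\rho_t)\,\mathbb E\{U_*\mid F_t=f\}-\frac{\mu_t}{\sigma_t}f, \tag{3.3}$$
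*the sequence $\rho_t$ is non-decreasing and converges to $\rho_*$.*

**Condition on the prior.** If the prior has Fisher information $\mathcal I$, the van Trees inequality gives $h\le\mathcal I-1$. Theorem 4 then applies whenever $\alpha\ge\mathcal I$. In particular, it applies to all $\alpha>\alpha_{\rm s}$ if $\mathcal I\le2$. The case $h(\rho_*)>\alpha-1$ remains open.

## 4 Proof Sketch

**The state determines its past.** We represent the noise $Z_t$ by a random function $\zeta_t$ on the spectrum, with $\|\zeta_t\|^2=\sigma_t$. Consider the operator
$$Bg(\lambda)=\mathbb E_\Lambda\left\{\frac{g(\lambda)-g(\Lambda)}{\lambda-\Lambda}\right\}.$$
For one-step denoisers, $B\zeta_t$ is a multiple of $\zeta_{t-1}$ plus a term that does not depend on $\lambda$. The operator $B$ is the same for all denoisers.

**Rigidity.** An almost optimal iterate must be preceded by an almost optimal iterate, and the optimal state is unique. It must therefore be an eigenfunction of $B$ modulo constants. Together with the first-order optimality condition, this forces $G$ to map the spectrum into a circle. That happens only for Wigner and Wishart noise.

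**A budget for good iterations.** The quantitative bounds control the factor by which iteration $t$ converts correlation into SNR. This factor can be large, but only if a potential decreases accordingly. Products over consecutive iterations therefore telescope. At small $\alpha$, OAMP obtains at every iteration a factor given by the free Fisher information $\mathbb E\{|G|^2\}$ [Voi93]. In the example for Theorem 3, the long-run factor for one-step denoisers is controlled by the weak $L^2$ norm of $G$, which can be far smaller. A prior with many sparse levels then ensures that recovery requires many good iterations.

## References

[Ans04] M. Anshelevich, Appell polynomials and their relatives, *Int. Math. Res. Not.* (2004).

[BCMS23] J. Barbier, F. Camilli, M. Mondelli and M. Sáenz, Fundamental limits in structured principal component analysis and how to reach them, *PNAS* 120 (2023).

[BCMX24] J. Barbier, F. Camilli, M. Mondelli and Y. Xu, Information limits and Thouless-Anderson-Palmer equations for spiked matrix models with structured noise, arXiv:2405.20993.

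[BES20] Z. Bao, L. Erdős and K. Schnelli, On the support of the free additive convolution, *J. Anal. Math.* 142 (2020).

[BGN11] F. Benaych-Georges and R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, *Adv. Math.* 227 (2011).

[BMR20] J. Barbier, N. Macris and C. Rush, All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation, *NeurIPS* (2020).

[CLM25] H. Chen, S. Liu and J. Ma, Orthogonal approximate message passing with optimal spectral initializations for rectangular spiked matrix models, arXiv:2512.19334.

[CMW20] M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, *COLT* (2020).

[DLM24] R. Dudeja, S. Liu and J. Ma, Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise, arXiv:2405.18081.

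[DSL24] R. Dudeja, S. Sen and Y. M. Lu, Spectral universality in regularized linear regression with nearly deterministic sensing matrices, *IEEE Trans. Inf. Theory* 70 (2024).

[Fan22] Z. Fan, Approximate message passing algorithms for rotationally invariant matrices, *Ann. Statist.* 50 (2022).

[Gar07] J. B. Garnett, *Bounded Analytic Functions*, Springer, 2007.

[GWSV11] D. Guo, Y. Wu, S. Shamai and S. Verdú, Estimation in Gaussian noise: properties of the minimum mean-square error, *IEEE Trans. Inf. Theory* 57 (2011).

[LM24] S. Liu and J. Ma, Unifying AMP algorithms for rotationally-invariant models, arXiv:2412.01574.

[LT09] C. Liaw and S. Treil, Rank one perturbations and singular integral operators, *J. Funct. Anal.* 257 (2009).

[MV21a] M. Mondelli and R. Venkataramanan, PCA initialization for approximate message passing in rotationally invariant models, *NeurIPS* (2021), arXiv:2106.02356.

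[MV21b] A. Montanari and R. Venkataramanan, Estimation of low-rank matrices via approximate message passing, *Ann. Statist.* 49 (2021).

[OÇW16] M. Opper, B. Çakmak and O. Winther, A theory of solving TAP equations for Ising models with general invariant random matrices, *J. Phys. A* 49 (2016).

[Voi93] D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory, I, *Comm. Math. Phys.* 155 (1993).

[ZWF24] X. Zhong, T. Wang and Z. Fan, Approximate message passing for orthogonally invariant ensembles: multivariate non-linearities and spectral initialization, *Inf. Inference* 13 (2024).

## A Free Probability Background

### A.1 The Operator $B$

The operator $B$ preserves smooth functions on $I$ and satisfies $\|Bg\|_\infty\le\|g'\|_\infty$. It annihilates constants and lowers the degree of any other polynomial by one. Hence $V={\rm Id}-\alpha B$ is a bijection on polynomials. For $e_z(\lambda)=(z-\lambda)^{-1}$,
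$$Be_z=G(z)e_z,\qquad Ve_z=(1-\alpha G(z))e_z. \tag{A.1}$$
A linear identity that holds for every $e_z$ extends to polynomials by expanding at $z=\infty$. If it is continuous in the $C^1$ norm, it extends to all smooth functions.

Define polynomials $Q_k$ by
$$Q_0=1,\qquad Q_k=\lambda Q_{k-1}-\sum_{j=1}^k\kappa_jQ_{k-j}. \tag{A.2}$$
Their generating function is $\sum_kQ_kw^k=w^{-1}e_{G^{-1}(w)}$. Thus $\mathbb EQ_k=0$ and $BQ_k=Q_{k-1}$ for $k\ge1$.

Next, set $r_0=\alpha e_{\lambda_\alpha}$ and $r_{k+1}=\alpha(r_k-Q_k)$. Then $\mathbb Er_0=1$ and $Vr_0=0$. For $k\ge1$, induction gives $\mathbb Er_k=0$, $Br_k=r_{k-1}$ and
$$r_k=\lambda r_{k-1}-\sum_{j=1}^{k-1}\kappa_jr_{k-j}-\tilde\kappa_kr_0. \tag{A.3}$$
Indeed, the case $k=1$ of (A.3) follows from $\tilde\kappa_1=\lambda_\alpha-\alpha$. To pass from $k$ to $k+1$, subtract (A.2) and multiply by $\alpha$.

Let $\nu$ be the probability measure with Cauchy transform $G_\nu=G/(1-\alpha G)$. By Stieltjes inversion, its absolutely continuous part has density $1/\phi$ with respect to the law of $\Lambda$. Its singular part $\nu_{\rm s}$ has an atom of mass $m_1^2$ at $\lambda_\alpha$.

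**Lemma A.1 (Isometry).** *For polynomials $g$ and $\tilde g$, $\int Vg\,V\tilde g\,d\nu=\mathbb E\{g\tilde g\}$.*

*Proof.* For $g=e_z$ and $\tilde g=e_w$, this is the identity
$$(1-\alpha G(z))(1-\alpha G(w))(G_\nu(z)-G_\nu(w))=G(z)-G(w).\qquad\square$$

**Lemma A.2 (Test functions).** *Let $\Lambda$ have a bounded density. Let $f$ be a real rational function with $f(0)=0$ and no pole in the closure of $G(\mathbb C\setminus I)$. Set $\ell_f={\rm Im}f(G)/{\rm Im}\,G$ on $I$. Then $\ell_f\in L^2$ and, for smooth $g$,*
$$\mathbb E\{\ell_f\,Bg\}=\mathbb E\{\ell_{zf}\,g\},$$
*where $zf$ denotes the function $z\mapsto zf(z)$.*

*Proof.* By the M. Riesz theorem, $G$ belongs to the Hardy space $\mathcal H^q$ of the upper half-plane for all $1<q<\infty$. Since $|\ell_f|$ is bounded by a polynomial in $|G|$, we have $\ell_f\in L^2$. Likewise $f(G)\in\mathcal H^2$, so $f(G)$ is the Cauchy transform of $-\pi^{-1}{\rm Im}f(G)$. In other words, $\mathbb E\{\ell_fe_z\}=f(G(z))$. By (A.1), both sides of the claim equal $G(z)f(G(z))$ when $g=e_z$. $\square$

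We abbreviate $\ell_k={\rm Im}(G^{k+1})/{\rm Im}\,G$ and $L_k=\|\ell_k\|$. The lemma gives
$$\mathbb E\{B^kg\}=\mathbb E\{\ell_kg\},\qquad \ell_1=2H. \tag{A.4}$$
Taking $g=1$ shows that $\mathbb EH=0$ and $3\,\mathbb E\{H^2\}=\mathbb E\{({\rm Im}\,G)^2\}>0$.

### A.2 A Variational Formula for $\Psi$

Call a smooth function $g$ *admissible* if $\mathbb E\{Vg\}=0$. For $h>0$, define
$$J_h(g)={\rm Var}(g)+\frac{\|Vg\|^2}{h},\qquad p_h=\frac h{\Psi(h)}\left(\frac{1+\Psi(h)+h}{\phi+h}-1\right).$$
The function $p_h$ is bounded, and $\mathbb Ep_h=0$.

**Lemma A.3 (Optimal spectral filter).** *The function $\Psi$ is continuous and non-decreasing, and $\rho_1\le\Psi\le\mathbb E\phi-1$. If $g$ is admissible and $\mathbb Eg=1$, then*
$$J_h(g)\ge\frac1{\Psi(h)}+\frac{\|Vg-p_h\|^2}h. \tag{A.5}$$
*Moreover, $\Psi(h)=\sup(\mathbb Eg)^2/J_h(g)$, where the supremum is over non-zero admissible polynomials.*

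*Proof.* The Cauchy-Schwarz inequality gives $\Psi'\ge0$, and Jensen's inequality gives the upper bound. Since $x\mapsto x/(1+hx)$ is concave and $\mathbb E\{1/\phi\}\le1-m_1^2$, we have $\Psi\ge1/\mathbb E\{1/\phi\}-1\ge\rho_1$.

It suffices to prove (A.5) for polynomials. Set $\rho=\Psi(h)$, $p=Vg$, $x_1=1+1/\rho$ and $x_2=-h/\rho$. By Lemma A.1 and $\mathbb Ep=0$,
$$J_h(g)=\int(p-x_1)^2d\nu+\frac{\|p-x_2\|^2}h-\frac{1+h}{\rho^2}.$$
Pointwise,
$$\frac{(p-x_1)^2}\phi+\frac{(p-x_2)^2}h=\Big(\frac1\phi+\frac1h\Big)(p-p_h)^2+\frac{(x_1-x_2)^2}{\phi+h}.$$
The last term has mean $(1+\rho+h)/\rho^2$. Therefore
$$J_h(g)=\frac1\rho+\mathbb E\Big\{\Big(\frac1\phi+\frac1h\Big)(p-p_h)^2\Big\}+\int(p-x_1)^2d\nu_{\rm s}, \tag{A.6}$$
which gives (A.5).

For the last claim, consider the function equal to $p_h$ Lebesgue-almost everywhere and to $x_1$ $\nu_{\rm s}$-almost everywhere. Approximate it by polynomials $p$ with $\mathbb Ep=0$, in $L^2$ of both $\nu$ and the law of $\Lambda$. For $g=V^{-1}p$, Lemma A.1 gives
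$$\mathbb Eg=\int p\,d\nu\to x_1+\mathbb E\{(p_h-x_1)/\phi\}=1 .$$
Applying (A.6) to $g/\mathbb Eg$ completes the proof. $\square$

## B Proofs of Propositions 2.1 and 2.2

Appendix B.1 derives the representation of the iterates used in the rest of the paper. Appendix B.2 compares AMP with OAMP. Both rely on the following result, which is [LM24, Theorem 1], based on [DSL24], with traces and divergences replaced by their limits.

**Lemma B.1 (State evolution for OAMP).** *Let $p_k$ be continuous functions with $\mathbb Ep_k=0$, let $\psi_k:\mathbb R^k\to\mathbb R$ be Lipschitz and continuously differentiable, and set*
$$\mathbf x^k=p_k(\mathbf W)\,\psi_k(\mathbf u^*,\mathbf x^1,\dots,\mathbf x^{k-1}).$$
*Define centered jointly Gaussian variables $X_k$, independent of $U_*$, by $\mathbb E\{X_jX_k\}=\mathbb E\{p_jp_k\}\mathbb E\{\psi_j\psi_k\}$, where $\psi_k$ is evaluated at $(U_*,X_1,\dots,X_{k-1})$. If $\mathbb E\{\partial\psi_k/\partial X_j\}=0$ for all $j<k$, then $(\mathbf u^*,\mathbf x^1,\dots,\mathbf x^k)\to(U_*,X_1,\dots,X_k)$.*

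### B.1 State Evolution

For $t\ge2$, set
$$d_t=\mathbb E\{\mathsf u_t'(F_{t-1})\},\qquad \bar U_t=U_t-d_tZ_{t-1}.$$
Write $d_{s,t}=d_{s+1}\cdots d_t$, with $d_{t,t}=1$, and define
$$\zeta_t(\lambda)=d_{1,t}\,m_1r_t(\lambda)U_*+\sum_{s=2}^td_{s,t}\,Q_{t-s+1}(\lambda)\bar U_s .$$
We prove Proposition 2.1 with the covariances defined recursively by $\mathbb E\{Z_sZ_t\}=\mathbb E\{\zeta_s\zeta_t\}$.

*Proof of Proposition 2.1.* Define vectors $\bar{\mathbf u}^t=\mathsf u_t(\mu_{t-1}\mathbf u^*+\mathbf z^{t-1})-d_t\mathbf z^{t-1}$ and
$$\mathbf z^t=d_{1,t}\,m_1r_t(\mathbf W)\mathbf u^*+\sum_{s=2}^td_{s,t}\,Q_{t-s+1}(\mathbf W)\bar{\mathbf u}^s .$$
The summands of $\mathbf z^1,\mathbf z^2,\dots$ form a recursion as in Lemma B.1. Hence $(\mathbf u^*,\mathbf z^1,\dots,\mathbf z^t)\to(U_*,Z_1,\dots,Z_t)$. It remains to show by induction that $\mathbf f^t\simeq\mu_t\mathbf u^*+\mathbf z^t$.

The eigenvector equation gives $\mathbf u^1\simeq m_1r_0(\mathbf W)\mathbf u^*$, so $\mathbf f^1\simeq\alpha\mathbf u^1\simeq\mu_1\mathbf u^*+\mathbf z^1$. Assume the claim up to time $t-1$. For $2\le s\le t$, we then have $\langle\mathsf u_s'(\mathbf f^{s-1})\rangle\to d_s$ and
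$$\mathbf u^s\simeq\bar{\mathbf u}^s+d_s\mathbf z^{s-1}=d_{1,s}\,m_1r_{s-1}(\mathbf W)\mathbf u^*+\sum_{i=2}^sd_{i,s}\,Q_{s-i}(\mathbf W)\bar{\mathbf u}^i .$$
Also, $\mathbf X\mathbf u^t\simeq\mu_t\mathbf u^*+\mathbf W\mathbf u^t$. Substitute these expressions into (1.2). By (A.2) and (A.3), the result is $\mu_t\mathbf u^*+\mathbf z^t$. $\square$

By Appendix A.1, $\mathbb E_\Lambda\zeta_t=0$ and
$$B\zeta_t=\bar U_t+d_t\zeta_{t-1},\qquad t\ge2. \tag{B.1}$$
In particular, $\sigma_t=0$ implies $\bar U_t=0$, and hence $\mu_t=0$.

We now separate the signal from the noise. For $t\ge2$, write
$$\bar U_t=m_tU_*+\xi_t,\qquad a_t=m_t-d_t\mu_{t-1}.$$
By Stein's lemma, $\xi_t$ is orthogonal to $U_*$ and to every $Z_s$. Furthermore,
$$a_tU_*+\xi_t=U_t-d_tF_{t-1}\quad\text{is a function of }F_{t-1}. \tag{B.2}$$
Set $g_t(\lambda)=\mu_t+\mathbb E\{\zeta_t(\lambda)U_*\}$ and $\eta_t=\sum_{s=2}^td_{s,t}Q_{t-s+1}\xi_s$. Then
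$$\zeta_t=(g_t-\mu_t)U_*+\eta_t,\qquad \mathbb Eg_t=\mu_t,\qquad\sigma_t={\rm Var}(g_t)+\|\eta_t\|^2. \tag{B.3}$$
We have $g_1=\alpha m_1r_0$, so $Vg_1=0$. For $t\ge2$,
$$Bg_t=a_t+d_tg_{t-1},\qquad Vg_t=\sum_{s=2}^td_{s,t}Q_{t-s+1}a_s. \tag{B.4}$$
The first identity follows from (B.1). For the second, note that $g_t$ is a polynomial plus a multiple of $r_0$, so $Vg_t$ is a polynomial. Its mean is $\mu_t-\alpha m_t=0$, and $BVg_t=a_t+d_tVg_{t-1}$. These two facts determine it, and the formula follows by induction. In particular, every $g_t$ is admissible.

### B.2 Comparison with OAMP

Let $N\sim\mathcal N(0,\rho)$ be independent of $U_*$, and set
$$Y=\rho U_*+N,\qquad e=\frac{U_*-\mathbb E\{U_*\mid Y\}}{{\rm mmse}(\rho)},\qquad\xi^\circ=U_*-N-e. \tag{B.5}$$
Since $e$ is orthogonal to functions of $Y$, we have $\mathbb E\{eU_*\}=1$ and $\mathbb E\{eN\}=-\rho$. Hence $\mathbb E\{\xi^\circ U_*\}=0$ and $\|\xi^\circ\|^2=h(\rho)$.

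By [GWSV11], ${\rm mmse}'(\rho)=-\mathbb E\{{\rm Var}(U_*\mid Y)^2\}$. Thus $h'(\rho)\ge0$, with equality only if the posterior variance is constant. For $\rho>0$ this is impossible, because the posterior variance is the derivative of the posterior mean, which is bounded. So $h$ is strictly increasing.

**Lemma B.2 (Signal contained in the denoised iterates).** *Assume that $\rho_*<\infty$, and let $h_*=h(\rho_*)$. For every $t$, we have $\rho_t\le\rho_*$, and there is a random variable $\xi^\circ$ with*
$$\|\xi^\circ\|^2\le h_*,\qquad Vg_s(\lambda)=\mathbb E\{\xi^\circ\eta_s(\lambda)\}\quad\text{for all }s\le t. \tag{B.6}$$
*Moreover, $a_t^2\le h(\rho_{t-1})\|\xi_t\|^2$ for $t\ge2$.*

*Proof.* We prove by induction that (B.6) holds and that, for all real $c_s$,
$$\Big(\sum_{s\le t}c_s\mu_s\Big)^2\le\rho_*\Big\|\sum_{s\le t}c_sZ_s\Big\|^2. \tag{B.7}$$
For $t=1$, take $\xi^\circ=0$. Suppose that (B.7) holds at time $t-1$. Then some $N$ in the span of $Z_1,\dots,Z_{t-1}$ satisfies $\mathbb E\{NZ_s\}=\mu_s$ for $s<t$, and has variance $\rho\le\rho_*$.

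Use this $N$ in (B.5). Each $F_s-\mu_sY/\rho$ with $s<t$ is Gaussian and uncorrelated with $N$, and these variables are jointly independent of $(U_*,N)$. Hence $e$ is orthogonal to all functions of $F_1,\dots,F_{t-1}$. By (B.2), $\mathbb E\{e\xi_s\}=-a_s$, so $\mathbb E\{\xi^\circ\xi_s\}=a_s$ for $2\le s\le t$. With (B.4), this gives (B.6).

For $g=\sum_{s\le t}c_sg_s$, the relations (B.3), (B.6) and the Cauchy-Schwarz inequality give $\|\sum_sc_sZ_s\|^2\ge J_{h_*}(g)$. Since $\Psi(h_*)=\rho_*$, Lemma A.3 yields (B.7).

For the last claim, repeat the argument with $N=\mu_{t-1}Z_{t-1}/\sigma_{t-1}$, or with $N=0$ if $\sigma_{t-1}=0$. This gives $a_t=\mathbb E\{\xi^\circ\xi_t\}$ with $\|\xi^\circ\|^2=h(\rho_{t-1})$. $\square$

*Proof of Proposition 2.2.* Lemma B.2 gives $\rho_{\rm one}\le\rho_*$. For the converse, suppose that we have computed $\mathbf y\simeq\rho\mathbf u^*+\mathbf z$, where $\mathbf z$ is a linear combination of iterates as in Lemma B.1 and $\mathbf z\to N\sim\mathcal N(0,\rho)$. A multiple of $\mathbf u^1$ has this form, with $\rho=\rho_1$.

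Let $h=h(\rho)$, and apply $y\mapsto\mathbb E\{U_*\mid Y=y\}/{\rm mmse}(\rho)-y$ to the entries of $\mathbf y$. The result is $\hat{\mathbf u}\simeq h\mathbf u^*+\boldsymbol\xi$, where $\boldsymbol\xi\to\xi^\circ$ is an entrywise function of $(\mathbf u^*,\mathbf z)$ whose derivative in $\mathbf z$ has mean zero.

Let $g$ be an admissible polynomial and $p=Vg$. By Lemma B.1, ${\mathbf u^*}^{\mathsf T}\mathbf W^k\boldsymbol\xi/n\to0$ and ${\mathbf u^*}^{\mathsf T}\mathbf W^k\mathbf u^*/n\to\mathbb E\Lambda^k$ for all $k$. The first limit gives $p(\mathbf X)\boldsymbol\xi\simeq p(\mathbf W)\boldsymbol\xi$. The second gives $p(\mathbf X)\mathbf u^*\simeq g(\mathbf W)\mathbf u^*$, by (A.1) and the expansion at infinity of
$$e_z(\mathbf W)\mathbf u^*=\Big(1-\frac\alpha n{\mathbf u^*}^{\mathsf T}e_z(\mathbf W)\mathbf u^*\Big)e_z(\mathbf X)\mathbf u^* .$$
Consequently,
$$p(\mathbf X)\hat{\mathbf u}\simeq h(\mathbb Eg)\mathbf u^*+h\,(g-\mathbb Eg)(\mathbf W)\mathbf u^*+p(\mathbf W)\boldsymbol\xi .$$
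After rescaling, this vector again has the required form, with SNR $(\mathbb Eg)^2/J_h(g)$. By Lemma A.3, that SNR can be made arbitrarily close to $\Psi(h(\rho))$. Since $\Psi\circ h$ is continuous, finitely many such steps exceed any level below $\rho_*$. A final posterior mean gives the stated error. $\square$

## C Proof of Theorem 1

Write $h=h(\rho_*)$, $p_*=p_h$ and $\ell=\mathbb E\{\ell_1p_*\}$. Since $\mathbb EH=0$, condition (3.1) says that $\ell\ne0$. Suppose that $\rho_{\rm one}=\rho_*$, and choose a sequence of runs and times $t$ along which $\rho_t\to\rho_*$. All limits below are along this sequence. We show that $\Lambda$ is of Wigner or Wishart type.

**Step 1: the previous iterate is also almost optimal.** Let $g=g_t/\mu_t$, $p=Vg$ and $\eta=\eta_t/\mu_t$. By (B.6), $\|\eta-p\,\xi^\circ/h\|^2\le\|\eta\|^2-\|p\|^2/h$. So (B.3) gives
$$\frac1{\rho_t}\ge J_h(g)+\|\eta-p\,\xi^\circ/h\|^2 .$$
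By (A.5), it follows that $J_h(g)\to1/\rho_*$, $\|p-p_*\|\to0$ and $\|\eta-p_*\xi^\circ/h\|\to0$. Since $p_*\neq0$ and $Vg_1=0$, we eventually have $t\ge2$. Pairing with $\ell_1$ and using (A.4), we obtain
$$\frac{a_t}{\mu_t}=\mathbb E\{\ell_1p\}\to\ell,\qquad\limsup\frac{\|\xi_t\|}{|\mu_t|}=\limsup\|\mathbb E_\Lambda\{\ell_1\eta\}\|\le\frac{|\ell|}{\sqrt h}.$$
The last claim of Lemma B.2 now gives $\liminf h(\rho_{t-1})\ge h$. The function $h(\cdot)$ is strictly increasing, so $\rho_{t-1}\to\rho_*$. Hence $\tilde g=g_{t-1}/\mu_{t-1}$ also satisfies $J_h(\tilde g)\to1/\rho_*$ and $V\tilde g\to p_*$.

**Step 2: an eigenvalue equation.** By Lemma A.3, the quadratic form $\mathcal Q(v)=J_h(v)-(\mathbb Ev)^2/\rho_*$ is non-negative on admissible functions. If two admissible functions $v,\tilde v$ have mean one, then
$$\|v-\tilde v\|^2\le\mathcal Q(v-\tilde v)\le2\mathcal Q(v)+2\mathcal Q(\tilde v).$$
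Thus $g$ and $\tilde g$ converge in $L^2$ to the same limit $g_*$. By (B.4) and $\mu_t=\alpha(a_t+d_t\mu_{t-1})$,
$$Bg=\frac{a_t}{\mu_t}+\Big(\frac1\alpha-\frac{a_t}{\mu_t}\Big)\tilde g .$$
Let $\beta=1/\alpha-\ell$. Passing to the limit in $p=g-\alpha Bg$ and in $Bp=VBg$, we find
$$p_*=\alpha\ell\,(g_*-1),\qquad Bp\to\ell+\beta p_*\ \text{ in }L^2. \tag{C.1}$$

**Step 3: $G$ maps the spectrum into a circle.** We compute $C(z)=\mathbb E\{p_*e_z\}$ in two ways. For smooth $p$, the boundary value of $\mathbb E\{pe_z\}$ on $I$ is $pG-Bp$. The density is bounded and the Hilbert transform is bounded on $L^2$, so we may pass to the limit. By (C.1),
$$C=p_*(G-\beta)-\ell\quad\text{a.e. on }I. \tag{C.2}$$

Next, $\mathcal Q\ge0$ and $\mathcal Q(g)\to0$. The Cauchy-Schwarz inequality for $\mathcal Q$ therefore gives, for every admissible $v$,
$${\rm Cov}(g_*,v)+\frac{\mathbb E\{p_*Vv\}}h=\frac{\mathbb Ev}{\rho_*}.$$
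Take $v=e_z-(1-\alpha G(z))G(z)$, with $z>\lambda_+$. It is admissible and has mean $\alpha G(z)^2$. Using (C.1), we get
$$(c_1-G)\,C=c_2G^2,\qquad c_1=\frac1\alpha+\frac h{\alpha^2\ell},\quad c_2=\frac h{\rho_*}. \tag{C.3}$$
This extends to the upper half-plane by analytic continuation, and hence to the boundary values. Eliminating $C$ between (C.2) and (C.3),
$$(p_*+c_2)G^2-\big((c_1+\beta)p_*+\ell\big)G+c_1(\beta p_*+\ell)=0\quad\text{a.e. on }I .$$
The coefficients are real, $G$ is non-real, and $p_*+c_2$ is a positive multiple of $1/(\phi+h)$. Thus
$$2H=\frac{(c_1+\beta)p_*+\ell}{p_*+c_2}$$
is an affine function of $\phi=|1-\alpha G|^2$. Its slope is non-zero, because $\mathbb EH=0<\mathbb E\{H^2\}$. It follows that $|G-x_0|=R_0$ a.e. on $I$, for some $x_0\in\mathbb R$ and $R_0>0$.

**Step 4: identifying the law.** After an affine change of variable, assume that $I=[-2,2]$. The function $\varphi(w)=G(w+1/w)$ is analytic in the unit disc and vanishes at $0$. Its imaginary part is bounded, so $\varphi\in\mathcal H^2$. By Step 3, $\Theta=(\varphi-x_0)/R_0$ is an inner function.

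Frostman's theorem [Gar07, Chapter II, Theorem 6.4] states that $(\Theta-x)/(1-\bar x\Theta)$ is a Blaschke product for all $x$ in the disc outside a set of capacity zero. An interval has positive capacity, so we may take $x$ real. The function $\varphi$ is non-real off the real diameter, and has positive derivative on it. Hence this Blaschke product has at most one zero, counted with multiplicity, and $\varphi$ is a Möbius map.

Write $\varphi(w)=w/(1+\theta w)$ with $\theta$ real, using $\varphi'(0)=1$. Solving for $w+1/w$ gives $R(z)=\kappa_1+z/(1-\theta z)$. So $\Lambda$ is of Wigner or Wishart type, which is the required contradiction.

**Condition (3.1).** For a symmetric law, reflection about the mean changes the sign of $H$ and preserves $D=1+h+\alpha^2|G|^2$. Since $\phi+h=D-2\alpha H$,
$$\mathbb E\Big\{\frac H{\phi+h}\Big\}=\mathbb E\Big\{\frac{2\alpha H^2}{D^2-4\alpha^2H^2}\Big\}>0 .$$
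This completes the proof. $\square$

For a general law, the left side is analytic in $h>0$. Multiplied by $h^2$, it tends to $2\alpha\mathbb E\{H^2\}-\alpha^2\mathbb E\{H|G|^2\}$ as $h\to\infty$. This limit vanishes for at most one $\alpha$, which justifies the remark after Theorem 1.

## D Proof of Theorem 2

The cumulants are non-negative, so we can use the variance formula of [MV21a, Theorem 1 and Eq. (3.6)]. With the conventions $U_s=U_1$ and $d_s=1/\alpha$ for $s\le1$, it reads
$$\sigma_t=\sum_{j,k\ge0}\kappa_{j+k+2}\,d_{t-j,t}\,d_{t-k,t}\,\mathbb E\{U_{t-j}U_{t-k}\},\qquad t\ge1. \tag{D.1}$$

### D.1 The Bound for One-Step Denoisers

Let $A_t=\sum_{j\ge0\text{ even}}d_{t-j,t}U_{t-j}$ and $n_t=\|A_t\|$. Only pairs $j,k$ of equal parity contribute to (D.1). Hence
$$\sigma_t=n_t^2+d_t^2n_{t-1}^2,\qquad U_t=A_t-d_td_{t-1}A_{t-2}.$$
For $t\ge2$, Stein's lemma gives $\|\bar U_t\|^2=\|U_t\|^2-d_t^2\sigma_{t-1}$. By the triangle inequality,
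$$m_t^2\le\|\bar U_t\|^2\le n_t^2+2|d_td_{t-1}|\,n_tn_{t-2}-d_t^2n_{t-1}^2. \tag{D.2}$$
Multiply by $n_{t-1}^2$, and use $2xy-y^2\le x^2$ with $x=|d_{t-1}|n_tn_{t-2}$ and $y=|d_t|n_{t-1}^2$. This gives
$$m_t^2\,n_{t-1}^2\le n_t^2\,\sigma_{t-1}.$$
In terms of $\pi_t=n_t^2/\sigma_t\in[0,1]$, whenever $\sigma_{t-1},\sigma_t>0$,
$$\frac{\rho_t}{\alpha^2}\,\pi_{t-1}\le\pi_t. \tag{D.3}$$
Since $A_1=A_0$, we have $\pi_1=1/(1+\alpha^{-2})$. The product bound follows by iterating (D.3); it is trivial if some $\rho_s$ vanishes.

By (D.2), $\rho_t>0$ implies $\pi_t>0$. If $\liminf\rho_t>\alpha^2$, then (D.3) would make $\pi_t$ grow geometrically, which is impossible. This proves Part 1.

### D.2 Vanishing Error for OAMP

Here $R(w)=w/(1-w^2)$, so $G-G^3=1/z$. The law is symmetric and has no atom at $0$, since $zG(z)\to0$ there. It has a positive density for $0<|\lambda|<3\sqrt3/2$, where the cubic has the roots $G$, $\bar G$ and $-2H$.

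Let $S=|G|^2$. The relations between roots and coefficients give
$$4H^2=S+1,\qquad4({\rm Im}\,G)^2=3S-1,\qquad|\lambda|=\frac1{S\sqrt{S+1}}.$$
The density of $\Lambda$ is $|{\rm Im}\,G|/\pi$. By a change of variables, $S$ has the density
$$\frac1{2\pi s^2}\sqrt{\frac{3s-1}{s+1}}\,\frac{3s+2}{s+1},\qquad s>1/3,$$
which is at least $5/(4\pi s^2)$ for $s\ge1$. If $\alpha\ge4$ and $S\ge1$, then $\phi\ge(\alpha\sqrt S-1)^2\ge9S$. Therefore
$$1+\Psi(h)=\frac{\mathbb E\{\phi/(\phi+h)\}}{\mathbb E\{1/(\phi+h)\}}\ge\mathbb E\Big\{\frac{h\phi}{\phi+h}\Big\}\ge\frac{45}{4\pi}\log\Big(1+\frac h9\Big).$$

From $1-m_1^2=R'(1/\alpha)/\alpha^2$, we get $\rho_1=\alpha^2(\alpha^2-3)/(\alpha^2+1)>12$. For the Rademacher prior,
$${\rm mmse}(\rho)=e^{-\rho/2}\,\mathbb E\{{\rm sech}(\sqrt\rho Z)\}\le e^{-\rho/2}.$$
So for $\rho\ge12$ we have $h(\rho)\ge0.9\,e^{\rho/2}$, and
$$1+\Psi(h(\rho))\ge3.58\,(\rho/2-2.31)>1+\rho .$$
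Thus $\Psi\circ h$ has no fixed point in $[\rho_1,\infty)$, and $\rho_*=\infty$. $\square$

## E Proof of Theorem 3

In Appendix E.1, we bound the long-run gain of one-step denoisers for two families of noise laws. In Appendix E.2, we construct the prior. In Appendix E.3, we combine the two.

### E.1 The Gain of Consecutive Iterations

For $t\ge2$, define the *gain*
$$y_t=\frac{\|\bar U_t\|}{\sqrt{\sigma_t}},$$
with $y_t=0$ if $\sigma_t=0$. Set $\bar U_1=m_1U_*$. By (B.1) and (A.4),
$$\mathbb E_\Lambda\{\ell_1\zeta_t\}=\bar U_t,\qquad\mathbb E_\Lambda\{\ell_{k+1}\zeta_t\}=d_t\,\mathbb E_\Lambda\{\ell_k\zeta_{t-1}\}\quad(k\ge1), \tag{E.1}$$
and the first identity also holds for $t=1$. Consequently,
$$y_t\le L_1,\qquad|d_t|\,\|\bar U_{t-1}\|\le L_2\sqrt{\sigma_t}. \tag{E.2}$$
We say that a noise law has *long-run gain at most $\gamma$* if there is a constant $C_\Lambda\ge1$, depending only on the law, such that every run satisfies
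$$\prod_{s=t_0}^ty_s\le C_\Lambda\,\gamma^{\,t-t_0+1}\qquad\text{for all }2\le t_0\le t. \tag{E.3}$$
In proving (E.3), we may assume that $\sigma_s>0$ for $t_0\le s\le t$.

**Lemma E.1 (Uniform noise).** *The uniform law on $[-1/2,1/2]$ has $\alpha_{\rm s}=0$ and long-run gain at most $\gamma$, for some $\gamma<L_1$.*

*Proof.* Here $G(z)=\log\frac{2z+1}{2z-1}$, so $\alpha_{\rm s}=0$. On $I$ we have $G=H-i\pi$, where $H$ is standard logistic, with $\mathbb EH^2=\pi^2/3$ and $\mathbb EH^4=7\pi^4/15$. Since $\ell_2=3H^2-\pi^2$ and $\ell_3=4H^3-4\pi^2H$,
$$\mathbb E\{\ell_1\ell_2\}=0,\qquad\mathbb E\{\ell_1\ell_3\}=\frac{16\pi^4}{15}.$$
Let $y_{k,t}=\|\mathbb E_\Lambda\{\ell_k\zeta_t\}\|/\sqrt{\sigma_t}$, and write $y_t=L_1\cos\theta_t$ with $\theta_t\in[0,\pi/2]$. Splitting $\zeta_t$ into its components along and orthogonal to $\ell_1$, we obtain
$$y_{2,t}\le L_2\sin\theta_t,\qquad y_{3,t}\ge\frac{16\pi^4}{15L_1}\cos\theta_t-L_3\sin\theta_t .$$
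By (E.1), $y_{3,t}\,y_{t-1}=y_{2,t}\,y_{2,t-1}$. This is impossible if $\theta_t$ and $\theta_{t-1}$ are both below a small absolute constant $\theta_0$. Hence $y_ty_{t-1}\le L_1^2\cos\theta_0$, and we may take $\gamma=L_1\sqrt{\cos\theta_0}$. $\square$

For $0<\delta\le1$, define
$$G_\delta(z)=\frac{3(1+\delta)}\delta\log\frac{1+\delta w(z)}{1+\delta},\qquad w(z)=\Big(\frac z{z-1}\Big)^{1/3}.$$
This function maps the upper half-plane into the lower one, is real on $\mathbb R\setminus[0,1]$, and satisfies $zG_\delta(z)\to1$ at infinity. It is therefore the Cauchy transform of a law on $[0,1]$. The density $|{\rm Im}\,G_\delta|/\pi$ is bounded, and it is positive on $(0,1)$. Since $G_\delta(1^+)=\infty$, we have $\alpha_{\rm s}=0$.

**Lemma E.2 (Bounded gain with unbounded free Fisher information).** *These laws have long-run gain at most an absolute constant $\gamma$, while $L_1\to\infty$ as $\delta\to0$.*

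*Proof.* As $\delta\to0$, $G_\delta\to3(w-1)$ pointwise. On $(0,1)$ we have $w=e^{-i\pi/3}(\lambda/(1-\lambda))^{1/3}$. So the integrand of $L_1^2=\frac4\pi\int H^2|{\rm Im}\,G|\,d\lambda$ has a limit of order $1/(1-\lambda)$ near $1$. Fatou's lemma gives $L_1\to\infty$.

In the rest of the proof, $C$ and $C_0$ are absolute constants. Since ${\rm Re}\,w\ge0$, we have ${\rm Re}\,G\ge-6$ and $|G|\le6|w-1|$. Thus both $|G|$ and the density are at most $12(1-\lambda)^{-1/3}$ on $I$. It follows that $\mathbb P(|G|>x)\le C/x^2$, and therefore
$$\mathbb E\{\min(|G|/M,1)^4\}\le C/M^2\qquad\text{for all }M>0. \tag{E.4}$$

Fix $M\ge12$. Let $\psi(u)=(1+3u)/(1+u)^3$ and $f(z)=z\psi(z/M)$. The rational functions $u(1-\psi(u))$ and $u^3\psi(u)$ are $O(u^3)$ at zero and $O(u)$ at infinity. So on ${\rm Re}\,u\ge-1/2$, their derivatives are bounded by $C\min(|u|,1)^2$. The derivative of $u^2\psi(u)$ is bounded by $C$ there.

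For any function $\chi$ analytic on $\{{\rm Re}\,z\ge-6\}$ and real on the real axis, $\ell_\chi$ is the average of $\chi'$ over the segment from $\bar G$ to $G$. Hence (E.4) gives
$$\|1-\ell_f\|\le C/M,\qquad\|\ell_{zf}\|\le CM,\qquad\|\ell_{z^2f}\|\le CM. \tag{E.5}$$

Let $D_s=\max(1,|d_s|\sqrt{\sigma_{s-1}/\sigma_s})$. For $t_0\le s<t$, write
$$\bar U_s=\mathbb E_\Lambda\{(1-\ell_f)B\zeta_s\}+\mathbb E_\Lambda\{\ell_fB\zeta_s\}.$$
By (B.1), $\|B\zeta_s\|\le(y_s+D_s)\sqrt{\sigma_s}$, which bounds the first term. For the second, Lemma A.2 and (B.1) give two expressions:
$$\mathbb E_\Lambda\{\ell_fB\zeta_s\}=\mathbb E_\Lambda\{\ell_{zf}\zeta_s\},\qquad d_{s+1}\mathbb E_\Lambda\{\ell_fB\zeta_s\}=\mathbb E_\Lambda\{\ell_{z^2f}\zeta_{s+1}\}.$$
By (E.5), its norm is thus at most $CM\sqrt{\sigma_s}/D_{s+1}$. We conclude that
$$y_s\le C_0\Big(\frac{y_s+D_s}M+\frac M{D_{s+1}}\Big)\qquad\text{for all }M\ge12 .$$
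Choosing $M=\max(12,2C_0)\sqrt{D_sD_{s+1}}$ yields
$$y_s\le\gamma\sqrt{D_s/D_{s+1}}$$
for an absolute constant $\gamma\ge1$. Apply this for $t_0<s<t$ and use $D_t\ge1$. For $t>t_0$, we get
$$\prod_{s=t_0}^ty_s\le y_{t_0}\sqrt{D_{t_0+1}}\;\gamma^{\,t-t_0-1}\,y_t .$$
Finally, (E.2) gives $y_t\le L_1$ and $y_{t_0}^2D_{t_0+1}\le L_1\max(L_1,L_2)$. This proves (E.3). $\square$

### E.2 A Prior with Many Levels

Fix an integer $k\ge2$. For small $\tau>0$, let $T=\sqrt{2\log\tau^{-2}}$. Let $v_i=(T/\tau)\sqrt{k/i}$ for $1\le i<k$, and let $v_0\ge\tau^{-2}$. The prior assigns probability $1/(2kv_i^2)$ to each of $\pm v_i$, for $0\le i<k$, and the remaining probability to $0$. Each level contributes $1/k$ to the second moment, and $\mathbb P(U_*\ne0)=O(\tau^2/T^2)$. Write $q=1-{\rm mmse}$.

**Lemma E.3 (Staircase).** *Fix $r>0$ with $kr\notin\mathbb Z$. As $\tau\to0$, uniformly in $v_0$,*
$$q(\tau^2r)\to\min(1,\lceil kr\rceil/k).$$

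*Proof.* Let $Y=\tau\sqrt r\,U_*+Z$. Level $i\ge1$ shifts $Y$ by $\pm T\sqrt{kr/i}$, and level $0$ shifts it by much more than $T$. Call level $i$ *visible* if $i<kr$. The visible levels carry a share $\omega=\min(1,\lceil kr\rceil/k)$ of the second moment.

Choose $\epsilon>0$ so that all visible shifts exceed $(1+2\epsilon)T$. Estimate $U_*$ by $Y/(\tau\sqrt r)$ if $|Y|>(1+\epsilon)T$, and by $0$ otherwise. The first case contributes at most
$$\frac{\mathbb E\{Z^2\mathbf 1_{|Z|>(1+\epsilon)T}\}+\mathbb P(U_*\ne0)}{\tau^2r}=o(1)$$
to the error. The second contributes at most $1-\omega+o(1)$. Thus $q\ge\omega-o(1)$.

For the converse, let $\mathcal A_i=\{|U_*|=v_i\}$ for a level that is not visible. Given $\mathcal A_i$, we have $|Y|\le T$ with probability $1-o(1)$. Whenever $|Y|\le T$,
$$\mathbb P(\mathcal A_i\mid Y)\le\frac{\mathbb P(\mathcal A_i)\,e^{T^2/2}}{\mathbb P(U_*=0)}=O(T^{-2}).$$
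Hence
$$\|\mathbb E\{U_*\mathbf 1_{\mathcal A_i}\mid Y\}\|^2\le v_i^2\,\mathbb E\{\mathbb P(\mathcal A_i\mid Y)^2\}=\frac1k\,\mathbb E\{\mathbb P(\mathcal A_i\mid Y)\mid\mathcal A_i\}=o(1).$$
The triangle inequality now gives $\sqrt q=\|\mathbb E\{U_*\mid Y\}\|\le\sqrt\omega+o(1)$. $\square$

Apply the lemma at the finitely many points $r=(j+\frac12)/k$, $0\le j\le k$. Since $q$ is increasing and at most one, for small $\tau$ we obtain
$$q(\tau^2r)\le r+3/k\qquad\text{for all }r\ge0. \tag{E.6}$$

### E.3 Proof of the Theorem

By Lemmas E.1 and E.2, it suffices to prove (3.2) for a law with bounded density, $\alpha_{\rm s}=0$ and long-run gain at most $\gamma$, whenever $1<K<L_1/\gamma$. Choose $\theta$ with $\theta L_1>1$ and $K\theta\gamma<1$. Use the prior above, set $\alpha_0=\theta\tau$, and let $\alpha\in[\alpha_0,K\alpha_0]$.

We first fix $v_0$. For given $\tau$, the minimum $\underline\rho$ of $\rho_1$ over this range of $\alpha$ is positive and does not depend on the prior. For $Y=\sqrt{\underline\rho}\,U_*+Z$, the estimate $v_0\,{\rm sign}(Y)\mathbf 1\{|Y|>\sqrt{\underline\rho}\,v_0/2\}$ has error tending to $1-1/k$ as $v_0\to\infty$. We take $v_0$ so large that $q(\underline\rho)\ge1/k-\tau$.

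**One-step denoisers fail.** By (B.2), for $t\ge2$,
$$|a_t|\le\sqrt{q(\rho_{t-1})}\,\|a_tU_*+\xi_t\|\le\sqrt{q(\rho_{t-1})}\,\|\bar U_t\|+|d_t\mu_{t-1}| .$$
By (E.2), $|d_t\mu_{t-1}|\le\alpha|d_t|\|\bar U_{t-1}\|\le\alpha L_2\sqrt{\sigma_t}$. Since $\mu_t=\alpha(a_t+d_t\mu_{t-1})$, we get
$$\sqrt{\rho_t}\le\alpha\,y_t\sqrt{q(\rho_{t-1})}+2\alpha^2L_2. \tag{E.7}$$
Also, $\mathbb E_\Lambda\{\ell_2\zeta_1\}=m_1U_*/\alpha$, which gives $\sqrt{\rho_1}\le\alpha^2L_2$.

Let $x_t=\sqrt{\rho_t}/\tau$ and $\Delta=K\theta L_1\sqrt{3/k}+2K^2\theta^2\tau L_2$. By (E.6) and (E.7),
$$x_1\le\Delta,\qquad x_t\le K\theta\,y_t\,x_{t-1}+\Delta .$$
Unrolling this recursion and using (E.3), we obtain $x_t\le C_\Lambda\Delta/(1-K\theta\gamma)$ for all times and all denoisers. By (E.6),
$$q(\rho_{\rm one})\le\Big(\frac{C_\Lambda\Delta}{1-K\theta\gamma}\Big)^2+\frac3k .$$
This is at most $\varepsilon$ if we take $k$ large and then $\tau$ small.

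**OAMP succeeds.** Since $\theta L_1>1$, there is a polynomial $g_0$ with $\mathbb Eg_0=0$, $\|g_0\|=1$ and $\theta\,\mathbb E\{Bg_0\}>1$. The polynomial $g=g_0+\alpha\mathbb E\{Bg_0\}$ is admissible, and $\|Vg\|=1+O(\tau)$. By Lemma A.3, there is a constant $\vartheta>1$ such that, for small $\tau$,
$$\Psi(h)\ge\vartheta\tau^2\frac h{1+h}\qquad\text{for all }h>0 .$$
From the definition of $h(\rho)$,
$$\frac1{1+h(\rho)}={\rm mmse}(\rho)+\frac{\rho\,{\rm mmse}(\rho)}{1+h(\rho)}\le{\rm mmse}(\rho)+\rho .$$
So the fixed point equation $\rho_*=\Psi(h(\rho_*))$ implies $\rho_*\ge\vartheta\tau^2(q(\rho_*)-\rho_*)$. That is,
$$\rho_*\ge(\vartheta-o(1))\,\tau^2q(\rho_*).$$

Fix $\vartheta'$ with $1<\vartheta'<\min(\vartheta,1+1/k)$. Suppose that $q(\rho_*)\ge i/k-o(1)$ for some $1\le i<k$. Then $\rho_*\ge\vartheta'\tau^2i/k$ for small $\tau$, and Lemma E.3 gives $q(\rho_*)\ge(i+1)/k-o(1)$. The case $i=1$ holds by the choice of $v_0$. Hence $q(\rho_*)\to1$ as $\tau\to0$, uniformly over $\alpha\in[\alpha_0,K\alpha_0]$. $\square$

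## F Proof of Theorem 4

We first compute $\Psi$, and then show that (3.3) makes progress below $\rho_*$. Define
$$\Gamma(\rho)=\frac{\alpha^2+\rho-(\alpha+\rho)^2\,{\rm mmse}(\rho)}c .$$

**Lemma F.1 (Fixed point for Marchenko-Pastur noise).** *We have $\Gamma(\rho)>\rho$ for $\rho\in[\rho_1,\rho_*)$, and $\Gamma(\rho_*)=\rho_*$.*

*Proof.* The Cauchy transform satisfies $zG^2-(z+1-c)G+1=0$. On $I$, this gives $|G|^2=1/\lambda$ and $2H=1+(1-c)/\lambda$. Therefore
$$\phi+h=\frac{b_1}\lambda-b_2,\qquad b_1=\alpha(\alpha+c-1),\quad b_2=\alpha-1-h .$$
Let $A=\mathbb E\{(\phi+h)^{-1}\}$. If $b_2\ne0$, then $z=b_1/b_2\notin I$ and $b_2A=zG(z)-1$. The quadratic equation becomes
$$b_1A=(1+b_2A)(c+b_2A).$$
This also holds for $b_2=0$, since $\mathbb E\Lambda=c$. Substituting $1/A=1+\Psi(h)+h$, we find that $\Psi(h)$ is a root of
$$P_h(x)=\big(\alpha^2-(c-1)x\big)(1+x+h)-(\alpha+x)^2 .$$
The quadratic $P_h$ is concave and $P_h(0)>0$, so it is positive on $[0,\Psi(h))$. Finally,
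$$c\,(\Gamma(\rho)-\rho)={\rm mmse}(\rho)\,P_{h(\rho)}(\rho).$$
For $\rho\in[\rho_1,\rho_*)$ we have $\Psi(h(\rho))>\rho$, since otherwise $\rho$ would bound the iteration that defines $\rho_*$. Both claims follow. $\square$

*Proof of Theorem 4.* Suppose that $\rho=\rho_t\in[\rho_1,\rho_*]$. Write $Y=\mu_tF_t/\sigma_t=\rho U_*+N$, with $N\sim\mathcal N(0,\rho)$. The denoiser (3.3) gives $U_{t+1}=\mathbb E\{\alpha U_*-N\mid Y\}$. The error of this conditional expectation is $(\alpha+\rho)(U_*-\mathbb E\{U_*\mid Y\})$, so $\|U_{t+1}\|^2=c\,\Gamma(\rho)$.

Let $\delta=(\alpha+\rho)\,{\rm mmse}(\rho)-1$ be the mean derivative of $U_{t+1}$ with respect to $Y$. It is non-negative because $h(\rho)\le h(\rho_*)\le\alpha-1$. We have $d_{t+1}=\delta\mu_t/\sigma_t$, and Stein's lemma gives
$$\mu_{t+1}=\|U_{t+1}\|^2+\mathbb E\{U_{t+1}N\}=c\,\Gamma(\rho)+\delta\rho .$$
By (D.1), $\sigma_t=c\,\|\sum_{j\ge0}d_{t-j,t}U_{t-j}\|^2$. The triangle inequality therefore yields
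$$\sqrt{\sigma_{t+1}}\le\sqrt c\,\|U_{t+1}\|+|d_{t+1}|\sqrt{\sigma_t}=c\sqrt{\Gamma(\rho)}+\delta\sqrt\rho .$$
Combining the last two displays,
$$\sqrt{\rho_{t+1}}\ge\frac{c\,\Gamma(\rho)+\delta\rho}{c\sqrt{\Gamma(\rho)}+\delta\sqrt\rho}.$$
The right side is continuous in $\rho$. It is a weighted mean of $\sqrt{\Gamma(\rho)}$ and $\sqrt\rho$, with positive weight on the former. By Lemma F.1, it exceeds $\sqrt\rho$ on $[\rho_1,\rho_*)$ and equals $\sqrt{\rho_*}$ at $\rho_*$. Since $\rho_{t+1}\le\rho_*$ by Proposition 2.2, the sequence $\rho_t$ is non-decreasing and converges to $\rho_*$. $\square$
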